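# The Burn-in Time of Causal Bandits with Propagating Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal bandit problem, a learner spends $T$ experiments on a known causal graph to find the best intervention in a set $\mathcal A$. Yabe et al. (2018) bounded the simple regret by $O(\sqrt{\gamma\log(|\mathcal A|T)/T})$, where $\gamma$ is the larger of the number $N$ of nodes and an optimal-design value $\gamma^*$. Their bound omits a term of order $NC^7\log T/T$, where $C$ is the number of conditional probabilities. It therefore takes effect only after about $N^2C^{14}/\gamma$ experiments.

We determine how far this guarantee can be improved. Up to factors polylogarithmic in $C$, $T$ and $|\mathcal A|$, the minimax simple regret is
$$
\min\left\{1,\ \sqrt{\frac CT},\ \sqrt{\frac{\gamma}{T}}+\left(\frac{N\gamma C^2}{T^3}\right)^{1/4}+\frac CT\right\}.
$$
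When $\gamma$ is much smaller than $C$, the rate $\sqrt{\gamma/T}$ thus becomes attainable after $\tilde\Theta(NC^2/\gamma)$ experiments, and no algorithm attains it earlier. The delay is governed by the $T^{-3/4}$ term, which is the cost of failing to find the optimal design.

## 1 Introduction

A bandit algorithm can handle many arms only if an experiment with one arm is informative about others. In the causal bandit problem [10], the arms are interventions on a causal graph, and they share the graph's conditional probabilities. Yabe et al. [16] measured this sharing by the value $\gamma^*$ of an experimental design problem. They obtained regret $\tilde O(\sqrt{\max\{\gamma^*,N\}/T})$ for an arbitrary set of interventions.

This bound is attractive because $\gamma^*$ can be of order $N$ even when the number $C$ of conditional probabilities is exponential in $N$. Its proof, however, gives an additional term of order $NC^7\log T/T$. No such term is needed when the distribution of the target's parents is known under every intervention [10]. We ask how much of it is unavoidable in general.

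The following example shows what can go wrong. An online store has $k$ departments, and each advertisement sends some customers to one page of one department. One unidentified advertising option also occasionally starts a tour through all $k$ departments. A tour tests $k$ pages at once, so this option makes $\gamma^*$ small. But tours are rare, and finding the option may cost more than testing the pages one at a time.

**Main contribution.** We prove lower and upper bounds that match up to logarithmic factors at every budget. For example, when $N\gamma\le C$, the minimax regret has four regimes:

| Budget | Minimax regret |
|---|---|
| $T\le C$ | $1$ |
| $C\le T\le C^2/(N\gamma)$ | $C/T$ |
| $C^2/(N\gamma)\le T\le NC^2/\gamma$ | $(N\gamma C^2/T^3)^{1/4}$ |
| $T\ge NC^2/\gamma$ | $\sqrt{\gamma/T}$ |

The main difficulty in the lower bound is to hide an intervention without increasing $\gamma^*$. We do this with a parity lock whose tables are queried uniformly under every intervention. Putting the reward behind the lock gives the term $C/T$. Putting the tour behind it gives the $T^{-3/4}$ term.

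The matching algorithm tries an optimistic design and then repairs the parts that failed to deliver samples. Its analysis bounds the variance of a plug-in estimator by a collision probability, which avoids expanding the error into higher-order terms.

**Related studies.** Sawarni et al. [13] pointed out the long burn-in of [16]. For constant in-degree, they obtained regret $\tilde O(\sqrt{N/T})$ when $T\gtrsim N^3$. They allow experiments outside $\mathcal A$, and their bound does not adapt to $\gamma^*$. Xiong and Chen [15] gave gap-dependent bounds, with a lower bound for parallel graphs.

Design values also appear in reinforcement learning, again with lower-order terms. Chen et al. [4] pay $\tilde O(1/\varepsilon)$ samples to estimate a design, and their leading term carries a polynomial factor in the horizon. Narang et al. [12] have an $\varepsilon^{-5/3}$ term, for which they do not claim tightness.

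The closest lower bounds are those of Wagenmaker and Foster [14] and Krishnamurthy et al. [9]. The former show, for cumulative regret, that learning an optimal allocation has a cost of its own. The latter show that policy learning with horizon $H$ can need $2^{\Omega(H)}$ samples despite constant coverability. The qualitative fact that good coverage may be unusable is therefore known. Our contribution is its sharp rate for causal bandits, including the intermediate regime.

We borrow several techniques. The analysis of the lock follows the transcript and chain arguments used for iterated ciphers [2, 3]. Exploration with inverse-count bonuses comes from Ménard et al. [11], and Lemma 13 is a variant of the approximate chain rule for Hellinger distance [7]. Playing the intervention most likely to reach a given parent configuration comes from [16].

**Outline.** Section 2 defines the problem. Section 3 presents the hard instances, the algorithm and the regret bounds. Section 4 contains the proofs.

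## 2 Causal bandit problem

We use the model of [16]. A known directed acyclic graph has binary variables $V_1,\dots,V_N$ in topological order, and $\mathcal P_n$ is the set of parents of node $n$. A *row* is a pair $r=(n,\pi)$ with $\pi\in\{0,1\}^{\mathcal P_n}$. There are $C=\sum_n2^{|\mathcal P_n|}$ rows. The unknown parameter $\alpha_r\in[0,1]$ is the probability that $V_n=1$ when its parents equal $\pi$.

An intervention $A\in\{0,1,*\}^N$ fixes $V_n=A_n$ wherever $A_n\ne *$. The other variables follow $\alpha$. We write $P_A$ and $E_A$ for the resulting law and expectation, and put $\mu(A)=P_A(V_N=1)$. For parameters $\alpha'$ or $\hat\alpha$, derived quantities carry the same prime or hat.

An algorithm is given the graph and a set $\mathcal A$ of interventions. It adaptively conducts $T$ experiments with interventions in $\mathcal A$, observing the whole realization $\omega\in\{0,1\}^N$ each time. It then returns $\hat A\in\mathcal A$. Its simple regret is
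$$R_T=\max_{A\in\mathcal A}\mu(A)-E[\mu(\hat A)].$$

An experiment $(A,\omega)$ *visits* the row $(n,\omega_{\mathcal P_n})$ for each $n$ with $A_n=*$. Let $\beta(r,A)$ be the probability of visiting $r$ under $A$. A *design* is a distribution $\eta$ on $\mathcal A$, and it visits $r$ with probability $q(r)=\sum_A\eta_A\beta(r,A)$. The design value of [16] is
$$
\gamma^*=\min_\eta\Gamma(\alpha,\eta),\qquad
\Gamma(\alpha,\eta)=\max_{A\in\mathcal A}\sum_{r:\,\beta(r,A)>0}\frac{\beta(r,A)^2}{q(r)}.
$$

Throughout, $1/0=\infty$, and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. The symbols $O$ and $\Omega$ hide only absolute constants.

## 3 Hard instances and proposed algorithm

### 3.1 First instance: a lock

Fix an integer $d\ge22$ and $p\in(0,1/2]$. Let $F=\{0,1\}^d$, and let $f_1,\dots,f_d:F\to\{0,1\}^{3d}$ be tables. The *lock* consists of the following variables, with one node per bit.

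- A *key* $x=(x_1,\dots,x_d)\in F^d$ is held in root nodes that are always intervened.
- Two further groups of root nodes hold $W\sim\mathrm{Ber}(p)$ and a uniform $\xi\in F$.
- The addresses are $D_i=\xi\oplus x_i$.
- The *table nodes* hold $Y_i=f_i(D_i)$ if $W=1$, and $Y_i=0$ otherwise. Their parents are $W$ and $D_i$.
- The output is $Z=1$ if and only if $W=1$ and $Y_1\oplus\dots\oplus Y_d=0$. It is computed by $3d^2$ nodes of in-degree two.

The lock has at most $9d^2$ nodes, and its table nodes have $6d^22^d$ rows in total. Keys range over a set $\mathcal X\subseteq F^d$ of size $2^{d+6}$, chosen in Lemma 10.

We use two distributions on the tables.

- In a *planted* lock, $x^*$ is uniform in $\mathcal X$, and the tables are uniform subject to $\bigoplus_i f_i(z\oplus x_i^*)=0$ for all $z\in F$. The key $x^*$ then gives $Z=W$.
- In a *dead* lock, the tables are uniform subject to $\bigoplus_i f_i(z\oplus x_i)\neq0$ for all $z\in F$ and $x\in\mathcal X$. Every key then gives $Z=0$.

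**Instance I** is a planted lock with target $Z$ and $\mathcal A=\mathcal X$.

### 3.2 Second instance: a design behind the lock

Fix $k\ge2$, $m=2^g\ge4$ and $b\in(0,1]$. An *arm* is a pair $a=(j,\pi)$ with $1\le j\le k$ and $\pi\in\{0,1\}^g\setminus\{0\}$. There are $J=k(m-1)$ arms. Let $a^*$ be a uniformly random arm, independent of the lock, and put
$$\delta=\tfrac18\min\{1,\sqrt{J/(bT)}\}.\tag{1}$$

**Instance II** has one intervention $(x,a)$ for each key $x\in\mathcal X$ and each arm $a$. It adds the following variables to a planted lock.

- There are $k$ blocks $X_1,\dots,X_k$ of $g$ intervened root nodes. The arm $(j,\pi)$ sets $X_j=\pi$ and sets all other blocks to $0$.
- There is a root node $W'\sim\mathrm{Ber}(b)$.
- The index $I_j\in\{0,1\}^g$ consists of independent fair bits if $Z=1$. It equals $X_j$ if $Z=0$ and $W'=1$, and it is $0$ otherwise. Each of its bits has three parents.
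- The node $M_j$ has parents $I_j$. It is $0$ if $I_j=0$. Otherwise it has mean $1/2+\delta$ if $(j,I_j)=a^*$, and mean $1/2$ if not.
- The target is $M_1\vee\dots\vee M_k$, computed by a chain of nodes of in-degree two.

This instance has at most $9d^2+4kg$ nodes. When $Z=0$, an experiment samples at most one arm. When $Z=1$, it samples $k$ arms.

### 3.3 Proposed algorithm

Assume $T\ge6$, since the upper bound below is otherwise trivial. Let $\ell$ be the least odd integer with $\ell\ge\log_2|\mathcal A|+2$, and set
$$S=\lfloor T/6\rfloor,\qquad L=\log(6CT^2),\qquad\lambda=16\max\{L,\ell\}.$$
For a vector $t=(t_r)$ of visit counts, define the following functions of an experiment $(A,\omega)$:
$$U_t=\sum_{r\text{ visited}}\frac1{t_r},\qquad u_t=\min\{1,16LU_t\}.$$

**First phase: exploration.** Maintain the counts $t$ and empirical means $\hat\alpha$, with $\hat\alpha_r=1/2$ when $t_r=0$. They define the confidence set
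$$\Theta=\{\alpha':\ t_r\,\mathrm{kl}(\hat\alpha_r,\alpha'_r)\le L\text{ whenever }t_r>0\}.$$

1. For $S$ rounds, play an intervention that maximizes $\hat E_A[u_t]$.

**Second phase: design and repair.**

2. Choose $\alpha'$ in the final set $\Theta$ and a design $\eta$ so that $\Gamma(\alpha',\eta)$ is within $1$ of its infimum over such pairs. Put $q'(r)=\sum_A\eta_A\beta'(r,A)$.
3. Conduct $S$ experiments with interventions drawn independently from $\eta$. Let $B$ be the set of rows visited fewer than $Sq'(r)/16$ times in this step, and put $Q=\sum_{r\in B}q'(r)$.
4. For $S$ rounds, draw $r\in B$ with probability $q'(r)/Q$ and play a maximizer $A_r$ of $\beta'(r,\cdot)$. If $B$ is empty, play arbitrarily.

**Third phase: estimation.** Freeze $t$ at the total counts from the first $3S$ experiments.

5. Play the same $3S$ interventions again.
6. For each row with $t_r\ge\lambda$, put $h_r=\lfloor t_r/(8\ell)\rfloor$. Split its first $\ell h_r$ observations from Step 5 into $\ell$ consecutive batches of size $h_r$. If some such row has too few observations, return any intervention.
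7. Let $\tilde\mu_i(A)$ be the probability of $\{V_N=1,\ \lambda U_t\le1\}$ under $A$ when the parameters are the means of the $i$-th batches. This event involves only rows with $t_r\ge\lambda$. Return an intervention maximizing the median of $\tilde\mu_1(A),\dots,\tilde\mu_\ell(A)$.

The algorithm does not need to know $\gamma^*$. We make no claim about its running time.

### 3.4 Regret bounds

Define
$$
\Phi=\min\left\{1,\ \sqrt{\frac CT},\ \sqrt{\frac{\gamma}{T}}+\left(\frac{N\gamma C^2}{T^3}\right)^{1/4}+\frac CT\right\}.
$$

**Theorem 1.** *Let $C$ exceed a sufficiently large absolute constant, and let $1000(\log_2C)^2\le N\le\min\{\gamma,C\}$. For every $T\ge1$ and every algorithm, there is an instance with at most $N$ nodes, at most $C$ rows, $|\mathcal A|\le C^2$ and $\gamma^*\le\gamma$ on which*
$$R_T=\Omega(\Phi/\log^2C).$$

**Theorem 2.** *On every instance, and for every $\gamma\ge\max\{\gamma^*,1\}$, the proposed algorithm satisfies*
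$$
R_T=O\left(\sqrt\ell\,\min\left\{\sqrt{\frac{CL}T},\ \sqrt{\frac\gamma T}+\left(\frac{N\gamma C^2L^3}{T^3}\right)^{1/4}\right\}+\frac{CL(L+\ell)}T\right).
$$
*In particular, $R_T=O(\ell L^2\Phi)$.*

Together these theorems locate the burn-in time.

**Corollary 3.**

*(i) In Theorem 2, if $T\ge NC^2L^4/\gamma$, then $R_T=O(\sqrt{\gamma\log(2|\mathcal A|)/T})$.*

*(ii) In Theorem 1, if $1\le s\le\sqrt{C/\gamma}$ and $C\le T\le NC^2/(s^4\gamma)$, then $R_T=\Omega\big((s/\log^2C)\sqrt{\gamma/T}\big)$.*

Theorem 1 also shows that no burn-in polynomial in $N$, $\gamma^*$ and $\log|\mathcal A|$ can suffice. Take $\gamma=N=\Theta(\log^2C)$ and $T=C=2^{\Theta(\sqrt N)}$. The regret is then $\Omega(1/N)$, whereas $\sqrt{\gamma\log(|\mathcal A|T)/T}=2^{-\Omega(\sqrt N)}$.

**Remark 4.** The $T^{-3/4}$ term is the geometric mean of $\sqrt{N\gamma/T}$ and $C/T$. An analysis that loses a factor $\sqrt N$ in the leading term therefore cannot detect it.

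## 4 Proofs

Section 4.1 collects standard tools. Section 4.2 analyzes the hard instances, and Sections 4.3–4.5 analyze the three phases. Section 4.6 proves the results of Section 3.4.

### 4.1 Technical lemmas

For laws on a finite set, let $H^2(P,P')=\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2$. Then $H$ is a metric, and $H^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$. For a function $\psi$ with values in $[0,1]$, the Euclidean triangle inequality gives
$$
\big(\sqrt{E\psi}-\sqrt{E'\psi}\big)^2\le\sum_\omega\psi(\omega)\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2\le H^2(P,P').\tag{2}
$$
For a vector-valued function $\phi$, the Cauchy–Schwarz inequality gives
$$
\|E\phi-E'\phi\|\le H(P,P')\Big(\sqrt{E\|\phi\|^2}+\sqrt{E'\|\phi\|^2}\Big).\tag{3}
$$

**Lemma 5 (Chernoff bounds).**

*(i) The mean $\bar\theta$ of $j$ independent $\mathrm{Ber}(\theta)$ variables satisfies $\mathrm{Prob}(j\,\mathrm{kl}(\bar\theta,\theta)>L)\le2e^{-L}$.*

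*(ii) Let $\nu$ be a finite sum of adapted indicators, and let $\Lambda$ be the sum of their conditional means. Each of the events $\nu>2\Lambda+L$ and $\nu<\Lambda/2-L$ has probability at most $e^{-L}$.*

*Proof.* Part (i) is [6, Theorem 1] applied to both tails. For (ii), the inequalities $e-1\le2$ and $1-1/e\ge1/2$ show by successive conditioning that $e^{\nu-2\Lambda}$ and $e^{\Lambda/2-\nu}$ have expectation at most one. Apply Markov's inequality. ∎

The next lemma is the argument of Kiefer and Wolfowitz [8].

**Lemma 6.** *For every set $\mathcal E$ of rows, some design satisfies $\sum_{r\in\mathcal E:\,\beta(r,A)>0}\beta(r,A)/q(r)\le|\mathcal E|$ for all $A$.*

*Proof.* Discard the rows that no intervention can visit, and maximize $\sum_{r\in\mathcal E}\log q(r)$ over designs. At a maximizer, the derivative toward the point mass at $A$ is $\sum_{r\in\mathcal E}(\beta(r,A)/q(r)-1)\le0$. ∎

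We also need the usual bandit lower bound [1], with missing observations.

**Lemma 7.** *Let $J\ge4$ and $b\in(0,1]$, define $\delta$ by (1), and let $a^*$ be uniform among $J$ arms. Suppose a pull of $a$ returns nothing with probability $1-b$, and otherwise returns a $\mathrm{Ber}(1/2+\delta\mathbf 1[a=a^*])$ sample. After $T$ pulls, any algorithm identifies $a^*$ with probability at most $1/2$.*

*Proof.* Compare with the model in which all means are $1/2$, and let $T_a$ be the expected number of pulls of $a$ in that model. Its divergence from the model $a^*=a$ is $T_ab\,\mathrm{kl}(1/2,1/2+\delta)\le4T_ab\delta^2$. By Pinsker's and Jensen's inequalities, the success probability is at most $1/J+\sqrt{2Tb\delta^2/J}\le1/2$. ∎

### 4.2 Hardness of the instances

The instances have a small design value and yet force large regret.

**Proposition 8.** *Let $N_0$ be the number of nodes of the instance. For every outcome of the random construction, $\gamma^*\le18N_0$ in Instance I and $\gamma^*\le18N_0+4mb^2/p$ in Instance II.*

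**Proposition 9.** *Suppose $pT\le2^{d-6}$. Averaged over the construction, every algorithm has regret at least $3p/4$ on Instance I, and at least $\frac1{64}\min\{b,\sqrt{bJ/T}\}$ on Instance II.*

We prepare two lemmas. Say that sets $F_1,\dots,F_d\subseteq F$ *cover* a key $x$ if some $z\in F$ satisfies $z\oplus x_i\in F_i$ for all $i$.

**Lemma 10.** *There is $\mathcal X\subseteq F^d$ of size $2^{d+6}$ such that any sets $F_1,\dots,F_d$, each of size at most $2^{d-2}$, cover at most a $1/16$ fraction of $\mathcal X$.*

*Proof.* Fix such sets. By a union bound over $z$, they cover at most a $2^d4^{-d}=2^{-d}$ fraction of $F^d$. Draw $2^{d+6}$ keys uniformly without replacement. The probability that at least $2^{d+2}$ of them are covered is at most $2^{2^{d+6}}\cdot2^{-d2^{d+2}}$.

There are at most $2^{d2^d}$ choices of the sets. The total failure probability is therefore at most $2^{(64-3d)2^d}<1$. ∎

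An *extended transcript* consists of the $T$ experiments, the output $\hat A$, and one additional experiment with $\hat A$ in which $W$ is forced to $1$.

**Lemma 11.** *Suppose $pT\le2^{d-6}$. Consider Instance I, or Instance II with any fixed $a^*$. Replacing the planted lock by a dead lock changes the law of the extended transcript by at most $1/4$ in total variation.*

*Proof.* Let $\mathbb P_0$ be the law of the extended transcript when the tables are uniform with no constraint. Let $\mathbb P_x$ be its law for a planted lock with $x^*=x$.

Fix a transcript $\tau$ with $\mathbb P_0(\tau)>0$, and let $F_i$ be the set of values of $D_i$ in its experiments with $W=1$. Given the tables, the probability of $\tau$ is a product of two factors. One does not depend on the tables. The other is the indicator that each $f_i$ takes the observed values on $F_i$.

The planted constraints for $x$ partition the table cells into the groups $\{(i,z\oplus x_i):1\le i\le d\}$, one for each $z\in F$. Different groups are independent, and any $d-1$ cells of one group are independent and uniform. If $x$ is not covered by $F_1,\dots,F_d$, then every group has an unobserved cell. In that case $\mathbb P_x(\tau)=\mathbb P_0(\tau)$.

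By Markov's inequality, with probability at least $15/16$, fewer than $2^{d-2}$ of the first $T$ experiments have $W=1$. For such transcripts, all $|F_i|\le2^{d-2}$, and Lemma 10 gives
$$\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\mathbb P_x(\tau)\ge\frac{15}{16}\mathbb P_0(\tau).$$
The planted law is thus within $1-(15/16)^2\le1/8$ of $\mathbb P_0$.

Unconstrained tables fail to be dead with probability at most $2^{d+6}\cdot2^d\cdot2^{-3d}\le1/16$. The dead law is therefore within $1/16$ of $\mathbb P_0$, and the triangle inequality finishes the proof. ∎

*Proof of Proposition 8.* In Instance II, identify the arm $(j,\pi)$ with the row of $M_j$ whose parent configuration is $\pi$. Let $\mathcal E$ contain all rows except the arm rows and the rows of table nodes. Then $|\mathcal E|\le8N_0$.

Mix, with equal weights, the design of Lemma 6 for $\mathcal E$ and one intervention with key $x^*$. We bound the sum defining $\Gamma$ for an arbitrary $A$.

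- The rows in $\mathcal E$ contribute at most $16N_0$, because $\beta^2\le\beta$.
- The parents $(W,D_i)$ of a table node have the same law under every intervention. Each of the $3d^2$ table nodes therefore contributes exactly $1$.
- An arm row $r$ has $q(r)\ge p/(2m)$ and $\beta(r,(x,a))\le p/m+b\mathbf 1[r=a]$. These rows contribute at most
$$\frac{2m}p\left(2km\frac{p^2}{m^2}+2b^2\right)\le2k+\frac{4mb^2}p.$$

Since $3d^2\le N_0$, and $2k\le N_0$ in Instance II, both claims follow. ∎

*Proof of Proposition 9.* In Instance I, $\mu(x^*)=p$. Moreover, $E[\mu(\hat A)]$ is $p$ times the probability that the additional experiment has $Z=1$. That probability is zero for a dead lock, so it is at most $1/4$ by Lemma 11. The regret is thus at least $3p/4$.

Next consider Instance II. With a dead lock, each experiment can be simulated by one pull in the model of Lemma 7. The returned arm then equals $a^*$ with probability at most $1/2$. By Lemma 11, this probability is at most $3/4$ with a planted lock.

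Given $Z=1$, the law of the target does not depend on the chosen arm. Hence, for every key $x$ and every $a\ne a^*$,
$$\mu(x,a^*)-\mu(x,a)=P_{(x,a)}(Z=0)\,b\delta\ge b\delta/2.$$
The regret is at least $b\delta/8$, which is the stated bound. ∎

### 4.3 Accuracy of the first phase

We may generate the data by giving each row $r$ a sequence of independent $\mathrm{Ber}(\alpha_r)$ variables, one of which is read at each visit. We use fresh sequences in the third phase.

Let $\mathcal G_1$ be the event that the true $\alpha$ belongs to $\Theta$ throughout the first phase, including its end. By Lemma 5(i), this event fails with probability at most $2CSe^{-L}$. Let $u$ denote $u_t$ at the end of this phase, and put $\rho=\max_A\hat E_A[u]$.

**Proposition 12.** *We have $E[\rho\mathbf 1_{\mathcal G_1}]\le136CL^2/S$. For all $A$ and all $\alpha',\alpha''$ in the final set $\Theta$,*
$$E'_A[u]\le2\rho,\qquad H(P'_A,P''_A)\le4\sqrt\rho.\tag{4}$$

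The proof uses the following comparison.

**Lemma 13.** *At any time in the first phase, let $\alpha'\in\Theta$, $A\in\mathcal A$ and $\hat u=\hat E_A[u_t]$. Then $\hat u/2\le E'_A[u_t]\le2\hat u$ and $H(\hat P_A,P'_A)\le2\sqrt{\hat u}$.*

*Proof.* Generate a realization in topological order. Call a visited row *early* if the running sum of $16L/t_r$, including that row, is at most $1$. Whether the row at node $n$ is early is determined before $V_n$ is drawn. Let $\tilde P$ be the law that uses $\hat\alpha$ at early rows and $\alpha'$ at all other rows.

We can couple $\tilde P$ and $\hat P_A$ so that they agree until the first row that is not early. If such a row occurs, then $u_t=1$ in both realizations. Hence $\tilde E[u_t]=\hat u$ and $\mathrm{TV}(\tilde P,\hat P_A)\le\hat u$. The chain rule gives
$$\mathrm{KL}(\tilde P\,\|\,P'_A)\le\tilde E\Big[\sum_{r\text{ early}}L/t_r\Big]\le\hat u/16.$$
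By (2), $|\sqrt{E'_A[u_t]}-\sqrt{\hat u}|\le\sqrt{\hat u}/4$, which proves the first claim. The triangle inequality gives $H(\hat P_A,P'_A)\le(\sqrt2+1/4)\sqrt{\hat u}$. ∎

*Proof of Proposition 12.* The inequalities (4) follow from Lemma 13 and the triangle inequality.

Let $u^{(i)}$ be the function $u_t$ before round $i$, and let $A^{(i)}$ be the intervention played in that round. Counts only increase, so $u\le u^{(i)}$. On $\mathcal G_1$, three applications of Lemma 13 and the choice of $A^{(i)}$ give
$$\rho\le2\max_AE_A[u]\le2\max_AE_A[u^{(i)}]\le8E_{A^{(i)}}[u^{(i)}].$$

We have $u_t\le\sum_{r\text{ visited}}\min\{1,16L/t_r\}$. Over the whole phase, each row contributes at most $1+16L(1+\log S)\le17L^2$ to these sums. The realized values of $u^{(1)},\dots,u^{(S)}$ therefore total at most $17CL^2$. Averaging the displayed inequality over $i$ and taking expectations proves the claim. ∎

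### 4.4 Accuracy of the second phase

From now on, $t$ is the frozen count vector, $(\alpha',\eta)$ is the pair chosen in Step 2, and $q(r)=\sum_A\eta_A\beta(r,A)$. Put $\Lambda_r=\sum_{i\le3S}\beta(r,A^{(i)})$.

Let $\mathcal G$ be the event that $\mathcal G_1$ holds and every row $r$ satisfies the following.

- (a) Step 3 visits $r$ at least $Sq(r)/2-L$ times.
- (b) If $r\in B$, Step 4 visits $r$ at least $Sq'(r)\beta(r,A_r)/(2Q)-L$ times.
- (c) $t_r\le2\Lambda_r+L$.

This event is determined by the first two phases. By Lemma 5, it fails with probability at most $(2S+3)Ce^{-L}$.

Call a visited row *retained* if the running sum of $\lambda/t_r$ in topological order, including that row, is at most $1$. Let $\bar\beta(r,A)$ be the probability under $P_A$ that $r$ is visited and retained. Define
$$\sigma_A^2=\sum_{r:\,t_r\ge\lambda}\frac{\bar\beta(r,A)^2}{t_r},\qquad\bar\rho=\rho+\frac{CL}S.$$

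**Proposition 14.** *On $\mathcal G$, every $A$ satisfies $\sigma_A\le\sqrt{\rho/L}$ and*
$$\sigma_A=O\left(\sqrt{\frac\gamma S}+\left(\frac{N\gamma\bar\rho^2}{SL}\right)^{1/4}+\frac\rho{\sqrt L}\right).$$

We first show that little of the design fails, and that Step 4 compensates for the failure.

**Lemma 15.** *On $\mathcal G$, we have $Q\le64N\bar\rho$. Moreover, if $r\in B$, $t_r\ge\lambda$ and $\beta'(r,A_r)\ge64\rho$, then*
$$\beta'(r,A_r)\,q'(r)/t_r\le16Q/S.$$

*Proof.* Apply the first inequality of (2) to the joint law of $(A,\omega)$ with $A\sim\eta$, taking $\psi$ to be the indicator of a visit to $r$. Each experiment visits at most $N$ rows. Summing over $r$ and using (4) gives
$$\sum_r\big(\sqrt{q(r)}-\sqrt{q'(r)}\big)^2\le16N\rho.$$
A row with $q(r)<q'(r)/4$ has $q'(r)\le4(\sqrt{q(r)}-\sqrt{q'(r)})^2$. Such rows contribute at most $64N\rho$ to $Q$.

For any other $r\in B$, property (a) gives $Sq'(r)/16>Sq'(r)/8-L$, so $q'(r)<16L/S$. Hence $Q\le64N\rho+16CL/S\le64N\bar\rho$.

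For the second claim, (2) and (4) give $\sqrt{\beta(r,A_r)}\ge\sqrt{\beta'(r,A_r)}-4\sqrt\rho$. Thus $\beta(r,A_r)\ge\beta'(r,A_r)/4$. By (b),
$$2t_r\ge t_r+L\ge Sq'(r)\beta'(r,A_r)/(8Q).\qquad∎$$

*Proof of Proposition 14.* Fix $A$. Let $\phi(\omega)$ be the vector whose $r$-th coordinate is $t_r^{-1/2}$ if $r$ is visited and retained, and is zero otherwise. Then $\sigma_A=\|E_A\phi\|$. Also,
$$\|\phi\|^2\le\min\{1/\lambda,U_t\}\le u/(16L).$$
By (4),
$$E_A\|\phi\|^2\le\frac\rho{8L},\qquad E'_A\|\phi\|^2=\sum_{r:\,t_r\ge\lambda}\frac{\bar\beta'(r,A)}{t_r}\le\frac\rho{8L}.\tag{5}$$
The first claim follows by Jensen's inequality. By (3), (4) and (5),
$$\sigma_A\le\|E'_A\phi\|+3\rho/\sqrt L.$$

Write $w_r=\bar\beta'(r,A)$, and consider only rows with $w_r>0$. Since $\alpha\in\Theta$, Step 2 ensures
$$\sum_rw_r^2/q'(r)\le\Gamma(\alpha',\eta)\le\gamma^*+1\le2\gamma.$$
We split $\|E'_A\phi\|^2=\sum_rw_r^2/t_r$ into three parts.

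- Rows outside $B$ have $t_r\ge Sq'(r)/16$. They contribute at most $32\gamma/S$.
- Rows in $B$ with $\beta'(r,A_r)<64\rho$ have $w_r<64\rho$. By (5), they contribute at most $8\rho^2/L$.
- The remaining rows have $w_rq'(r)/t_r\le16Q/S$ by Lemma 15. Summing over them, the Cauchy–Schwarz inequality and (5) give
$$
\sum\frac{w_r^2}{t_r}\le\left(\sum\frac{w_r^2}{q'(r)}\right)^{1/2}\left(\sum\frac{w_rq'(r)}{t_r}\cdot\frac{w_r}{t_r}\right)^{1/2}\le2\sqrt{\frac{\gamma Q\rho}{SL}}\le16\bar\rho\sqrt{\frac{N\gamma}{SL}}.
$$

Adding the three parts and taking a square root proves the second claim. ∎

### 4.5 Accuracy of the third phase

In this subsection we condition on an outcome of the first two phases in $\mathcal G$.

**Proposition 16.** *The conditional regret is at most*
$$O\big(\sqrt\ell\,\max_A\sigma_A+(1+\ell/L)\rho\big)+Ce^{-L}.$$

For the analysis, define each $\tilde\mu_i(A)$ directly from the fresh sequences, whether or not Step 5 reads enough of them. For fixed $A$, these $\ell$ estimates are independent. Put $\bar\mu(A)=P_A(V_N=1,\ \lambda U_t\le1)$.

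**Lemma 17.** *The estimate $\tilde\mu_i(A)$ has mean $\bar\mu(A)$ and variance at most*
$$\sum_{r:\,t_r\ge\lambda}\bar\beta(r,A)^2/h_r\le16\ell\sigma_A^2.$$

*Proof.* We simulate realizations from stored samples, as in trajectory synthesis [5]. A *replica* proceeds node by node under $A$. At a retained row, it copies a uniformly chosen sample from that row's $i$-th batch. It stops on reaching a row that is not retained. It succeeds if it never stops and has $V_N=1$.

Given the samples, a replica succeeds with probability $\tilde\mu_i(A)$. It uses each row at most once, so unconditionally it follows the true law until it stops. This proves the claim about the mean.

Run two replicas independently given the same samples. Both succeed with probability $E[\tilde\mu_i(A)^2]$. Say that they *collide* if they choose the same index in the same row. Compare them with two replicas that use independent copies of the samples. At each node, distinct (row, index) pairs yield independent values, so the two systems have the same law up to the first collision.

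In the independent system, both replicas succeed with probability $\bar\mu(A)^2$. A collision there has probability at most $\sum_r\bar\beta(r,A)^2/h_r$. This sum therefore bounds $E[\tilde\mu_i(A)^2]-\bar\mu(A)^2$. Finally, $t_r\ge16\ell$ implies $h_r\ge t_r/(16\ell)$. ∎

*Proof of Proposition 16.* By Lemma 5(ii) and (c), except with probability $Ce^{-L}$, Step 5 visits every row with $t_r\ge\lambda$ at least
$$\Lambda_r/2-L\ge t_r/4-5L/4\ge t_r/8\ge\ell h_r$$
times. The algorithm then computes the estimates analyzed in Lemma 17.

If $\lambda U_t>1$, then $u\ge u_t\ge16L/\lambda$. Markov's inequality and (4) give
$$0\le\mu(A)-\bar\mu(A)\le\frac\lambda{16L}E_A[u]\le2(1+\ell/L)\rho.$$

Put $v=4\sqrt\ell\max_A\sigma_A$, and let $\tilde\mu(A)$ be the median in Step 7. For $y\ge1$, the event $|\tilde\mu(A)-\bar\mu(A)|>yv$ requires at least $\ell/2$ of the estimates to deviate by more than $yv$. By Chebyshev's inequality and independence, it has probability at most $(2/y)^\ell$. Hence
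$$E\max_A|\tilde\mu(A)-\bar\mu(A)|\le v\left(4+|\mathcal A|\int_4^\infty(2/y)^\ell\,dy\right)\le5v.$$
A maximizer of $\tilde\mu$ has regret at most $2\max_A|\tilde\mu(A)-\mu(A)|$, which proves the proposition. ∎

### 4.6 Proof of Theorems 1 and 2 and Corollary 3

*Proof of Theorem 1.* Let $R$ be the algorithm's worst regret over the instances allowed in the theorem, and put $\kappa=\log_2C$. Choose the parameters as follows.

- $d$ is the largest integer with $d^22^d\le C/24$.
- $k=\lfloor N/(400\kappa)\rfloor$.
- $m$ is the largest power of two with $km\le C/4$.
- $p=\min\{1/2,\,2^{d-6}/T\}$.
- $b=\min\{1,\sqrt{\gamma p/(8m)}\}$.

For large $C$, we have $d\ge22$, $k\ge2$ and $m\ge4$. We also have
$$d,g\le\kappa,\qquad2^d\ge\frac C{48\kappa^2},\qquad k\ge\frac N{800\kappa},\qquad J\ge\frac C{16}.$$

Instances I and II have $N_0\le9d^2+4kg\le N/50$ nodes. They have at most $6d^22^d+km+8N_0\le C$ rows and at most $2^{d+6}J\le C^2$ interventions. Proposition 8 gives $\gamma^*\le18N/50+\gamma/2\le\gamma$. Both instances are therefore allowed.

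By Proposition 9, Instance I gives
$$R=\Omega\big(\kappa^{-2}\min\{1,C/T\}\big).\tag{6}$$
This proves the theorem for $T\le C$, so assume $T>C$. Then $p=\Omega(C/(T\kappa^2))$ and $1/m\ge4k/C$. It follows that
$$b^2=\Omega\big(\min\{1,\ N\gamma/(T\kappa^3)\}\big).$$

Instance II gives $R=\Omega(\min\{b,\sqrt{bC/T}\})$. If this minimum is $b$, take the geometric mean of this bound and (6). In either case,
$$
R=\Omega\left(\kappa^{-1}\sqrt{\frac{bC}T}\right)=\Omega\left(\kappa^{-7/4}\min\left\{\sqrt{\frac CT},\ \left(\frac{N\gamma C^2}{T^3}\right)^{1/4}\right\}\right).\tag{7}
$$

Finally, let $J'$ be the largest power of two not exceeding $\min\{\gamma,C/2\}$. Take a target with $\log_2J'$ root parents, and let $\mathcal A$ consist of all assignments to those parents. This is an ordinary $J'$-armed bandit with $\gamma^*=J'$, and it is an allowed instance. Lemma 7 with $b=1$ gives
$$R=\Omega\big(\sqrt{\min\{\gamma,C\}/T}\big).\tag{8}$$
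Adding (6), (7) and (8) yields $R=\Omega(\Phi/\kappa^2)$. ∎

*Proof of Theorem 2.* The failure of $\mathcal G$ and the last term of Proposition 16 together contribute at most $(2S+4)Ce^{-L}\le1/T$.

Substitute each bound of Proposition 14 into Proposition 16, and note that $\sqrt{\ell/L}\le1+\ell/L$. Proposition 12 gives $E[\bar\rho\mathbf 1_{\mathcal G}]\le137CL^2/S$. Taking expectations, with Jensen's inequality for the square roots, proves the displayed bound.

If $T\le C$, then $\Phi=1$. Otherwise $C/T\le\Phi$. In both cases $R_T=O(\ell L^2\Phi)$. ∎

*Proof of Corollary 3.* For (i), the assumption gives $N\gamma C^2L^3/T^3\le(\gamma/T)^2$. Since $|\mathcal A|\le3^N$, we have $\ell=O(N)$. Therefore
$$\frac{C^2L^2(L+\ell)^2}{T^2}\le\frac\gamma T\cdot\frac{(L+\ell)^2}{NL^2}=O\left(\frac{\gamma\ell}T\right),$$
and Theorem 2 gives the claim.

Under the assumptions of (ii), each of $1$, $\sqrt{C/T}$ and $(N\gamma C^2/T^3)^{1/4}$ is at least $s\sqrt{\gamma/T}$. So is $\Phi$, and Theorem 1 applies. ∎

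## 5 Conclusion

We determined, up to logarithmic factors, the best simple-regret guarantee that can be stated in the parameters $N$, $C$ and $\max\{\gamma^*,N\}$ of Yabe et al. Their burn-in can be reduced from about $N^2C^{14}/\gamma$ to $NC^2/\gamma$. When $\gamma$ is much smaller than $C$, it cannot be reduced further.

The lower bound is a worst case over graphs and intervention sets, and its graphs have in-degree of order $\log C$. Particular graphs may admit a shorter burn-in. Characterizing those graphs remains open, as does closing the logarithmic gaps.
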